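\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{setspace}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Using Convexity to Prove SVM Slope Consistency\\ in Binary Choice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chang, Park and Yan (2026) prove that the support vector machine (SVM) recovers the slope of a binary choice model (BCM) up to a positive scalar, provided that the errors depend on the covariates only through the index, the covariates have a linear conditional mean given the index, and the classes are not severely imbalanced. We give a short and self-contained proof of this theorem that takes no derivatives. The sign of the scalar comes from one linear lower bound on the hinge loss. Uniqueness of the limit comes from the fact that two affine functions on a line coincide if they agree at two points. The proof needs only a first moment, and no continuity or boundedness of densities. It also gives the exact condition for slope consistency of the class-weighted SVM.
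\end{abstract}

\newpage
\onehalfspacing

\section{Introduction}

Estimators built on a wrong model, or on no model at all, can still recover the direction of a linear index. See, e.g., \citet{ruud-83} and \citet{li-duan-89}. A recent instance is due to \citet{cpy-26}, hereafter CPY. Their main result, Theorem 3.4, states that the support vector machine (SVM) of \citet{cortes-vapnik-95}, applied to data from a binary choice model (BCM), has a slope converging to a positive multiple of the true slope under suitable conditions. There are two obstacles to such a result. The hinge loss is not strictly convex, so its population minimizer may fail to be unique. Moreover, under class imbalance, the best fit may be a constant.

In this paper, we give a simpler proof of that theorem. To obtain uniqueness, CPY differentiate the population hinge risk twice and prove that its Hessian is continuous and positive definite. We observe instead that two optimal indices must reach the levels $1$ and $-1$ at the same places, which forces them to be equal. To obtain a positive multiple, CPY solve two nonlinear first order conditions, by eliminating one unknown and tracing the shape of the function that remains. We solve no first order conditions. A single linear lower bound on the loss shows that any multiple of the true index that, with some intercept, fits better than the best constant must be a positive multiple. The slack in the same bound shows that such a fit exists. Beyond elementary analysis, we use only Jensen's inequality and the law of large numbers.

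Several of our ingredients are known. The reduction to the true index by Jensen's inequality is due to \citet{li-duan-89}. It is applied by \citet{li-artemiou-li-11} to an SVM with a nonvanishing quadratic penalty, in a result that allows the multiple to be zero or negative, and by \citet{liu-26} to BCMs with strictly convex losses, which exclude the hinge. \citet{koo-08} obtain a population SVM solution by coercivity, and show that its slope is nonzero under a truncated mean condition by comparison with constant fits. Their uniqueness result, like that of CPY, rests on a Hessian. Our lower bound is a population form of weak duality for the SVM. For finite-sample studies of zero slopes and of uniqueness, see \citet{rifkin-99} and \citet{burges-crisp-99}, respectively. The passage from the population to the sample is the usual one for convex criteria, as in Theorem 2.7 of \citet{newey-mcfadden-94}. What we add is the direct treatment of uniqueness and sign, which turns these ingredients into a complete proof. None of the cited results is used as a step.

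Section 2 sets out the estimator and the model. Section 3 establishes the theorem and compares its assumptions with those of CPY. Section 4 deduces the result for the class-weighted SVM, where one condition must be added to the statement in CPY. Section 5 contains closing remarks, and the Appendix supplies the proofs not given in the text.

As for notation, $[z]_+=\max\{z,0\}$, $\|\cdot\|$ is the Euclidean norm, and $\to_p$ stands for convergence in probability. For $x\in\R^m$, we write $x_m$ for the last coordinate and $x_{-m}$ for the others.

\section{Preliminaries}

The data $(Y_i,X_i)$, $i=1,\ldots,n$, are independent copies of a pair $(Y,X)$ with values in $\{-1,1\}\times\R^m$.

\subsection{Support Vector Machine}

For $\theta=(\alpha,\beta')'\in\R^{1+m}$, let $f_\theta(x)=\alpha+x'\beta$. The SVM estimator $\hat\theta=(\hat\alpha,\hat\beta')'$ is any measurable minimizer of
\[
Q_n(\theta)=\frac1n\sum_{i=1}^n\big[1-Y_if_\theta(X_i)\big]_+ +\frac{\lambda_n}{n}\|\beta\|^2,
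\]
where $\lambda_n>0$ and $\lambda_n=o(n)$. The population criterion is
\[
Q(\theta)=\E\big[1-Yf_\theta(X)\big]_+ ,
\]
and $\Theta_\ast$ denotes the set of its minimizers.

\subsection{Binary Choice Model}

In the BCM, the outcome is determined by an index $V$ and an error $U$ through
\[
Y=\sgn(V-U),\qquad V=\alpha_0+X'\beta_0,
\]
where $\sgn(0)=1$. We write $\theta_0=(\alpha_0,\beta_0')'$, and call $\hat\beta$ \emph{slope consistent} if $\hat\beta\to_p c\beta_0$ for some $c>0$.

\begin{assumption}\label{a-reg}
(a) $\beta_{m,0}\neq0$, and almost every conditional law of $X_m$ given $X_{-m}$ has a strictly positive Lebesgue density on $\R$;
(b) $0<\PP\{Y=1|X\}<1$ almost surely;
(c) $f_\theta(X)=0$ almost surely only if $\theta=0$;
(d) $\E\|X\|<\infty$.
\end{assumption}

\noindent
Parts (a)--(c) are identification conditions of the type used by \citet{manski-85}. The covariates in $X_{-m}$ may be discrete.

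\section{Asymptotics for SVM Estimator}

We first relate $\hat\theta$ to the set $\Theta_\ast$, and then locate this set.

\subsection{Asymptotic Framework}

\begin{lemma}\label{l-exist}
Under Assumption \ref{a-reg}, $\Theta_\ast$ is nonempty and compact, and $\dist(\hat\theta,\Theta_\ast)\to_p0$.
\end{lemma}

\noindent
This lemma is routine, since $Q_n$ is convex and $Q$ grows at least linearly. The next one takes the place of the Hessian analysis.

\begin{lemma}\label{l-unique}
Under Assumption \ref{a-reg}, if $\Theta_\ast$ contains a point with $\beta_m\ne0$, then it contains no other point.
\end{lemma}

\noindent
The idea is that averaging two indices strictly lowers the hinge loss wherever they lie on opposite sides of its kink. Both outcomes are possible given $X$, so there are two kinks, at $1$ and at $-1$, and two points determine a line.

\subsection{Consistency of SVM Estimator}

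The following two conditions tie the SVM to the true index.

\begin{assumption}\label{a-index}
$\PP\{Y=1|X\}=\Pi(V)$ for some measurable function $\Pi$.
\end{assumption}

\begin{assumption}\label{a-linear}
There are $a,b\in\R^m$ such that $\E(X|V)=aV+b$.
\end{assumption}

\noindent
Assumption \ref{a-index} holds whenever the law of $U$ given $X$ is a function of $V$. Elliptical covariates satisfy Assumption \ref{a-linear}.

Let $\theta(c,r)=(c\alpha_0+r,c\beta_0')'$ be the parameter with index $cV+r$, and let
\[
Q_\bullet(c,r)=Q\big(\theta(c,r)\big)=\E\big[1-Y(cV+r)\big]_+ .
\]
For any $\theta$, Assumption \ref{a-linear} gives $\E(f_\theta(X)|V)=cV+r$ with $c=a'\beta$ and $r=\alpha+b'\beta$. By Assumption \ref{a-index} and Jensen's inequality conditional on $V$,
\begin{align}
Q(\theta)&=\E\Big(\Pi(V)\big[1-f_\theta(X)\big]_+ +\big(1-\Pi(V)\big)\big[1+f_\theta(X)\big]_+\Big)\notag\\
&\ge\E\Big(\Pi(V)\big[1-cV-r\big]_+ +\big(1-\Pi(V)\big)\big[1+cV+r\big]_+\Big)=Q_\bullet(c,r).\label{jensen}
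\end{align}

It remains to determine the sign of $c$. As in CPY, we label the classes so that $\PP\{Y=1\}\ge1/2$. This is harmless, because changing the signs of $Y$ and $\theta_0$ preserves the assumptions above and changes the sign of $\hat\theta$. By Assumption \ref{a-reg}(a)--(b), the map $v\mapsto\PP\{Y=1,V<v\}$ is continuous and strictly increasing. Hence there is a unique $\bar v\in(-\infty,\infty]$ with
\[
\PP\{Y=1,V<\bar v\}=\PP\{Y=-1\}.
\]
Define
\[
D=1\{Y=-1\ \text{or}\ V<\bar v\},\qquad \Delta=\E(DYV).
\]
The indicator $D$ discards the members of the majority class with the largest indices, until the two classes have equal mass. Thus
\begin{equation}\label{balance}
\E(DY)=0,\qquad \E D=2\,\PP\{Y=-1\}=Q_\bullet(0,1).
\end{equation}

\begin{assumption}\label{a-balance}
$\Delta>0$.
\end{assumption}

\noindent
Since $\Delta=\E V1\{Y=1,V<\bar v\}-\E V1\{Y=-1\}$, this is exactly the non-severe imbalance condition of CPY, written there as $\tau(\bar v)>\sigma(-\infty)$.

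\begin{lemma}\label{l-sign}
Under Assumption \ref{a-reg},
(a) $Q_\bullet(c,r)\ge Q_\bullet(0,1)-c\Delta$ for all $c,r\in\R$, and
(b) if $\Delta>0$, then $Q_\bullet(c,r)<Q_\bullet(0,1)$ for some $c,r\in\R$.
\end{lemma}

\begin{theorem}\label{t-main}
Let Assumptions \ref{a-reg}, \ref{a-index} and \ref{a-linear} hold. Then $\hat\beta$ is slope consistent if and only if Assumption \ref{a-balance} holds. In that case, $Q$ has a unique minimizer $\theta(c_\ast,r_\ast)$, where $c_\ast>0$, and
\[
\hat\alpha\to_p c_\ast\alpha_0+r_\ast,\qquad \hat\beta\to_p c_\ast\beta_0 .
\]
\end{theorem}

\begin{proof}
Let $\Delta>0$. By Lemma \ref{l-exist} and \eqref{jensen}, $Q$ has a minimizer of the form $\theta(c_\ast,r_\ast)$. By Lemma \ref{l-sign},
\[
Q_\bullet(0,1)-c_\ast\Delta\ \le\ Q_\bullet(c_\ast,r_\ast)\ <\ Q_\bullet(0,1),
\]
so $c_\ast>0$. As $c_\ast\beta_{m,0}\neq0$, this minimizer is unique by Lemma \ref{l-unique}, and $\hat\theta$ converges to it in probability by Lemma \ref{l-exist}.

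Conversely, let $\hat\beta\to_p c\beta_0$ with $c>0$. By Lemma \ref{l-exist}, $\theta(c,r)\in\Theta_\ast$ for some $r$. This is the only minimizer by Lemma \ref{l-unique}, so $Q_\bullet(c,r)<Q_\bullet(0,1)$. Lemma \ref{l-sign}(a) then gives $\Delta>0$.
\end{proof}

Theorem \ref{t-main} contains Theorem 3.4 of CPY. Their Assumptions 2.2, 3.3, 3.4 and 3.5 give our Assumptions \ref{a-reg}(a)--(c), \ref{a-index}, \ref{a-linear} and \ref{a-balance}, respectively. Their Assumption 3.2 requires second moments, a bounded and continuous conditional density, and a continuous choice probability. Of all this we retain only the first moment. Their median restriction on $U$, Assumption 2.1, is not needed. In fact, $U$ appears nowhere in our assumptions or proofs.

\begin{remark}[The rank condition]
CPY state part (c) of Assumption \ref{a-reg} by excluding proper \emph{linear} subspaces containing the support of $X$. We have read this as excluding affine ones, which is what identification of $\theta_0$ requires when there is an intercept. No valid case is lost. Let $L$ be the span of the differences of support points of $X$. A component of $\beta$ orthogonal to $L$ only shifts the intercept and adds to the penalty, so $\hat\beta\in L$ almost surely. If $\beta_0\notin L$, slope consistency is therefore impossible. If $\beta_0\in L$, our proof applies word for word on the parameter space $\R\times L$, where (c) holds automatically.
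\end{remark}

\section{Class-weighted SVM}

The class-weighted estimator $\hat\beta_w$ is obtained by multiplying each loss term with $Y_i=-1$ in $Q_n$ by $\hat w=\#\{i:Y_i=1\}/\#\{i:Y_i=-1\}$. Weighting amounts to a change of measure that balances the classes, so no separate analysis is needed. Let
\[
\Delta_w=\E(V|Y=1)-\E(V|Y=-1).
\]

\begin{corollary}\label{c-weight}
Let Assumptions \ref{a-reg}, \ref{a-index} and \ref{a-linear} hold. Then $\hat\beta_w$ is slope consistent if and only if $\Delta_w>0$. If $\Delta_w<0$, then $\hat\beta_w\to_p c\beta_0$ for some $c<0$.
\end{corollary}

\noindent
We have $\cov(\Pi(V),V)=\PP\{Y=1\}\PP\{Y=-1\}\Delta_w$. Hence $\Delta_w>0$ whenever $\Pi$ is nondecreasing and nonconstant, and in particular when $U$ is independent of $X$. Theorem 4.2 of CPY asserts slope consistency of $\hat\beta_w$ without assuming $\Delta_w>0$, although the last display of its proof uses this inequality. It does not follow from their assumptions, as we now show. Their Theorem 3.4 is unaffected.

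\paragraph{Illustration: Heteroskedasticity and Sign Reversal}
Let $m=1$, $V=X\sim N(4,1)$ and $U=(1+V^2)\varepsilon$, where $\varepsilon$ is standard normal and independent of $X$. The error has conditional median zero, and all other hypotheses of Theorem 4.2 of CPY hold as well. With $\Phi$ and $\phi$ the standard normal distribution function and density,
\[
\Pi(v)=\Phi\Big(\frac{v}{1+v^2}\Big),\qquad
\Pi'(v)=\phi\Big(\frac{v}{1+v^2}\Big)\frac{1-v^2}{(1+v^2)^2}.
\]
The derivative is below $0.4$ on $[-1,1]$ and negative elsewhere. On $[3,5]$, it is at most $-\phi(1/2)\cdot24/676<-0.01$. Since $\PP\{|V|\le1\}<0.002$ and $\PP\{3\le V\le5\}>0.6$, Gaussian integration by parts gives
\[
\cov(\Pi(V),V)=\E\,\Pi'(V)<0.4\times0.002-0.01\times0.6<0 .
\]
The class-weighted slope thus converges to a negative multiple of $\beta_0$.

\section{Conclusion}

We have proved the SVM slope consistency theorem of CPY by comparing values of the hinge risk. Jensen's inequality places a minimizer on the true index, a linear lower bound fixes its sign, and the two kinks of the loss make it unique. The Hessian remains relevant for the limit distribution, which we do not study. For consistency, neither the Hessian nor the smoothness conditions behind it are required.

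\clearpage
\section*{Appendix}
\appendix

\section{Proofs for Section 3}

\begin{proof}[Proof of Lemma \ref{l-exist}]
The loss $[1-Yf_\theta(X)]_+$ is convex in $\theta$ and Lipschitz with the integrable constant $1+\|X\|$. Thus $Q$ is convex and continuous. The law of large numbers, applied to this constant and at the points of a finite net, shows together with $\lambda_n=o(n)$ that $Q_n\to_pQ$ uniformly on compact sets.

The function $H(\theta)=\E[-Yf_\theta(X)]_+$ is continuous and positively homogeneous, and it is positive for $\theta\ne0$ by Assumption \ref{a-reg}(b)--(c). Hence $Q(\theta)\ge H(\theta)\ge\kappa\|\theta\|$ with $\kappa=\min_{\|\theta\|=1}H(\theta)>0$. Therefore $Q$ has a minimizer $\theta_\ast$, and the sets $K_\epsilon=\{\theta:Q(\theta)\le Q(\theta_\ast)+\epsilon\}$ are compact and decrease to $\Theta_\ast$ as $\epsilon\downarrow0$.

It now suffices to show that $\PP\{\hat\theta\notin K_\epsilon\}\to0$ for each $\epsilon>0$. If $\hat\theta\notin K_\epsilon$, some $\theta$ on the segment from $\theta_\ast$ to $\hat\theta$ has $Q(\theta)=Q(\theta_\ast)+\epsilon$, while $Q_n(\theta)\le Q_n(\theta_\ast)$ by convexity. Then $\sup_{K_\epsilon}|Q_n-Q|\ge\epsilon/2$, an event whose probability tends to zero.
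\end{proof}

\begin{proof}[Proof of Lemma \ref{l-unique}]
Let $\theta,\tilde\theta\in\Theta_\ast$ with $\beta_m\ne0$, and write $f=f_\theta$ and $g=f_{\tilde\theta}$. The quantity $[s]_++[t]_+-[s+t]_+$ is nonnegative, and it is positive when $st<0$. For $s=1-Yf(X)$ and $t=1-Yg(X)$, its expectation is $Q(\theta)+Q(\tilde\theta)-2Q\big((\theta+\tilde\theta)/2\big)\le0$. So $st=(f(X)-Y)(g(X)-Y)\ge0$ almost surely. By Assumption \ref{a-reg}(b),
\begin{equation}\label{sameside}
\big(f(x)-y\big)\big(g(x)-y\big)\ge0\quad\text{for both } y=1 \text{ and } y=-1
\end{equation}
at almost every value $x$ of $X$.

By Assumption \ref{a-reg}(a), for almost every value $x_{-m}$ of $X_{-m}$, \eqref{sameside} holds for Lebesgue almost every $x_m$, and so for all $x_m$ by continuity. Fix such an $x_{-m}$, and regard $f$ and $g$ as affine functions of $x_m$. Since $\beta_m\neq0$, $f-y$ changes sign at the point where $f=y$, and \eqref{sameside} forces $g=y$ there too. Thus $f$ and $g$ agree at two distinct values of $x_m$, and hence at all of them. It follows that $f(X)=g(X)$ almost surely, and $\theta=\tilde\theta$ by Assumption \ref{a-reg}(c).
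\end{proof}

\begin{proof}[Proof of Lemma \ref{l-sign}]
Let $Z=1-Y(cV+r)$. By \eqref{balance}, $\E(DZ)=Q_\bullet(0,1)-c\Delta$, so
\begin{equation}\label{slack}
Q_\bullet(c,r)=Q_\bullet(0,1)-c\Delta+\E\big([Z]_+-DZ\big).
\end{equation}
Part (a) follows because $[Z]_+\ge DZ$.

For part (b), take $c>0$, a real number $v<\bar v$, and $r=1-cv$. Then $Z=c(v-V)$ if $Y=1$, and $Z=2+c(V-v)$ if $Y=-1$. Consequently,
\[
\frac{[Z]_+-DZ}{c}=(V-v)\,1\{Y=1,\ v<V<\bar v\}+\big[v-V-2/c\big]_+\,1\{Y=-1\}.
\]
By dominated convergence, the mean of the first term tends to zero as $v\uparrow\bar v$, whether or not $\bar v$ is finite, and for fixed $v$ the mean of the second tends to zero as $c\downarrow0$. Choose $v$, and then $c$, so that each mean is below $\Delta/2$. Then \eqref{slack} gives $Q_\bullet(c,r)<Q_\bullet(0,1)$.
\end{proof}

\section{Proof of Corollary \ref{c-weight}}

\begin{proof}
Let $w=\PP\{Y=1\}/\PP\{Y=-1\}$ and $W=1\{Y=1\}+w1\{Y=-1\}$, and define $d\tilde\PP=(W/\E W)\,d\PP$. This multiplies the law of $X$ by $h(V)/\E W$, where $h=\Pi+w(1-\Pi)$ is bounded and bounded away from zero. The law of $X$ given $V$ is unchanged, and the choice probability becomes $\Pi(V)/h(V)\in(0,1)$. Hence Assumptions \ref{a-reg}, \ref{a-index} and \ref{a-linear} hold under $\tilde\PP$. The classes are now balanced, so under $\tilde\PP$ we have $\bar v=\infty$, $D=1$ and $\Delta=\Delta_w/2$.

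The weighted sample criterion, divided by $\E W$, is convex. Since $\hat w\to_pw$, it converges in probability to the hinge risk under $\tilde\PP$, uniformly on compact sets. These are the only properties of $Q_n$ used in proving Theorem \ref{t-main}, so the first claim follows. The second claim is the first applied with $-\theta_0$ in place of $\theta_0$.
\end{proof}

\clearpage
\begin{thebibliography}{99}

\bibitem[Burges and Crisp(1999)]{burges-crisp-99}
\textsc{Burges, C. J. C., and D. J. Crisp} (1999): ``Uniqueness of the SVM Solution,'' \emph{Advances in Neural Information Processing Systems}, 12, 223--229.

\bibitem[Chang, Park, and Yan(2026)]{cpy-26}
\textsc{Chang, Y., J. Y. Park, and G. Yan} (2026): ``Using SVM to Estimate and Predict Binary Choice Models,'' arXiv:2601.22659.

\bibitem[Cortes and Vapnik(1995)]{cortes-vapnik-95}
\textsc{Cortes, C., and V. Vapnik} (1995): ``Support-Vector Networks,'' \emph{Machine Learning}, 20, 273--297.

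\bibitem[Koo, Lee, Kim, and Park(2008)]{koo-08}
\textsc{Koo, J.-Y., Y. Lee, Y. Kim, and C. Park} (2008): ``A Bahadur Representation of the Linear Support Vector Machine,'' \emph{Journal of Machine Learning Research}, 9, 1343--1368.

\bibitem[Li, Artemiou, and Li(2011)]{li-artemiou-li-11}
\textsc{Li, B., A. Artemiou, and L. Li} (2011): ``Principal Support Vector Machines for Linear and Nonlinear Sufficient Dimension Reduction,'' \emph{Annals of Statistics}, 39, 3182--3210.

\bibitem[Li and Duan(1989)]{li-duan-89}
\textsc{Li, K.-C., and N. Duan} (1989): ``Regression Analysis under Link Violation,'' \emph{Annals of Statistics}, 17, 1009--1052.

\bibitem[Liu, Liu, Sasaki, and Wan(2026)]{liu-26}
\textsc{Liu, N., Y. Liu, Y. Sasaki, and Y. Wan} (2026): ``Root-$n$ Asymptotically Normal Maximum Score Estimation,'' arXiv:2604.13399.

\bibitem[Manski(1985)]{manski-85}
\textsc{Manski, C. F.} (1985): ``Semiparametric Analysis of Discrete Response: Asymptotic Properties of the Maximum Score Estimator,'' \emph{Journal of Econometrics}, 27, 313--333.

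\bibitem[Newey and McFadden(1994)]{newey-mcfadden-94}
\textsc{Newey, W. K., and D. McFadden} (1994): ``Large Sample Estimation and Hypothesis Testing,'' \emph{Handbook of Econometrics}, 4, 2111--2245.

\bibitem[Rifkin, Pontil, and Verri(1999)]{rifkin-99}
\textsc{Rifkin, R., M. Pontil, and A. Verri} (1999): ``A Note on Support Vector Machine Degeneracy,'' \emph{Algorithmic Learning Theory}, Lecture Notes in Artificial Intelligence 1720, 252--263.

\bibitem[Ruud(1983)]{ruud-83}
\textsc{Ruud, P. A.} (1983): ``Sufficient Conditions for the Consistency of Maximum Likelihood Estimation Despite Misspecification of Distribution in Multinomial Discrete Choice Models,'' \emph{Econometrica}, 51, 225--228.

\end{thebibliography}

\end{document}
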